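\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\question}[1]{\par\medskip\noindent\textbf{Question.} \textit{#1}\par\medskip}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\allowdisplaybreaks

\title{The Cost of Learning Mixed Quantum States on a Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
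We prove time lower bounds for mixed state tomography by geometrically local circuits. Copies of a $k$-sparse rank-$r$ state start on distinct sites of a $D$-dimensional grid. We charge one unit for each copy and for each qubit or classical bit moved between neighboring sites. Operations within a site and the final classical post-processing are free. At constant error, the optimal cost is $\widetilde\Theta(kr^2)$ for $D\le2$ and, when the support is known, $\widetilde\Theta(kr^{1+2/D})$ for $D\ge3$. Thus entangled measurements, which reduce the number of copies from $kr^2$ to $kr$, save at most a polylogarithmic factor in cost in the plane. When classical communication and adaptive control are free, we prove the weaker bound $\Omega(kr^{1+1/(D+1)})$. Sen asked whether mixed states can be learned in time nearly matching their sample complexity. Our bounds give an unconditional negative answer for grid circuits of every fixed dimension. The case of all-to-all connectivity is not addressed.
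\end{abstract}

\section{Introduction}

Pure states can be learned about as fast as the necessary copies can be read. This was shown by Grewal, Gupta, He, Sen and Singhal \cite{GGHSS} for general pure states, and by Sen \cite{Sen} for sparse ones. An $n$-qubit state is \emph{$k$-sparse} if it is supported on the span of at most $k$ computational basis vectors, so $k=2^n$ is the general case.

For $k$-sparse states of rank $r$, the sample complexity at constant error is $\widetilde\Theta(kr)$ \cite{OW,HHJWY,Sen}. Attaining it requires entangled measurements, because single-copy measurements need $\Omega(kr^2)$ copies \cite{NZ}. The main open question of \cite{Sen} is whether the running time can match the sample complexity here too, that is, whether infidelity $\varepsilon$ can be reached in time $O(nkr/\varepsilon)$. We show that it cannot when the copies are laid out in space.

\begin{definition}[Grid circuit]\label{def:grid}
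A grid circuit acts on finitely many sites of $\ZZ^D$. Each site starts with an arbitrary finite workspace in a fixed state, unentangled with other sites, and $N$ of the sites also hold one copy of $\rho$ each. The circuit is a fixed sequence of arbitrary single-site channels and $G$ \emph{moves}. A move sends one qubit to a neighboring site. At the end each site is measured, and the output is an arbitrary function of all the outcomes. The circuit and the function may be chosen at random. The \emph{cost} is $N+G$.
\end{definition}

Intermediate measurements and feed-forward are allowed, but a classical bit has to be moved like a qubit. We say that a circuit \emph{learns} a class of states if, for every $\rho$ in the class, its output $\hat\rho$ satisfies $\frac12\|\hat\rho-\rho\|_1\le1/10$ with probability at least $2/3$. Infidelity $1/100$ is enough for this. Throughout, $1\le r\le k\le2^n$ and $k\ge2$, constants may depend on $D$, and tildes hide powers of $\log k$.

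\begin{theorem}\label{thm:main}
Let $D\ge2$. Every grid circuit on $\ZZ^D$ that learns $k$-sparse states of rank at most $r$ satisfies
\[
N+r^{1-2/D}\,G=\Omega\!\left(\frac{kr^2}{\log^{13}k}\right),
\]
even if the support is known. In particular, its cost is $\widetilde\Omega(kr^{1+2/D})$.
\end{theorem}

A line is part of a plane, so the bound for $D=2$ also covers $D=1$. Both terms are tight (Proposition~\ref{prop:upper}). One can take $N=\widetilde O(kr^2)$ and $G=0$, or, for known support, $N=O(kr)$ and $G=\widetilde O(kr^{1+2/D})$.

Our second result has a smaller exponent but applies to a stronger model. In a \emph{centrally controlled} grid circuit, every intermediate measurement outcome is announced to all sites for free, and all later operations may depend on it. Here $G$ is the largest number of moves in any run.

\begin{theorem}\label{thm:control}
Let $D\ge1$. Every centrally controlled grid circuit on $\ZZ^D$ that learns $k$-sparse states of rank at most $r$ has cost $\Omega(kr^{1+1/(D+1)})$, even if the support is known.
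\end{theorem}

\paragraph{Gate complexity in the plane.} Consider an ordinary nearest-neighbor circuit of qubits on $\ZZ^2$, in which each copy initially occupies a connected set of $n$ points. Let its size be the number of gates plus the number of input qubits. A grid circuit simulates it with at most $n^2$ moves per copy and two moves per gate. By Theorem~\ref{thm:main} and Proposition~\ref{prop:upper}, the least size needed for learning, with free post-processing, is between $\widetilde\Omega(kr^2/n)$ and $\widetilde O(n^2kr^2)$. For general $n$-qubit states it is $8^n$ up to $\mathrm{poly}(n)$ factors, although $O(4^n)$ copies suffice. The upper bound measures one copy at a time.

\paragraph{The random purification channel.} A route to fast tomography proposed in \cite{PSTW,Sen} is to speed up the random purification channel of \cite{TWZ}. Apply this channel to $N=Ckr$ copies, for a large constant $C$. Nonadaptive single-copy measurements on its output then learn $\rho$ \cite{PSTW,GKKT}. Suppose that $k$ is large, $r\ge\log^{14}k$ and $D\ge2$. By Theorem~\ref{thm:main}, a grid circuit that implements this channel to small constant error, leaving each purified copy on one site, needs $\widetilde\Omega(Nr^{2/D})$ moves.

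\subsection{Prior Work}

The closest results concern measurements on at most $t$ copies at a time. Chen, Huang, Li, Liu and Sellke \cite{CHLLS} settled the adaptive case $t=1$ at full rank. Chen, Li and Liu \cite{CLL} showed, for a range of $t$, that the gain over $t=1$ is about $\sqrt t$. Keskin, Luo, Majid and Radzihovsky \cite{KLMR} extended the lower bound to all $t$. Independently, Nayak and Zhou \cite{NZ} treated all ranks: at small constant error, the answer is $\Theta(kr\max\{1,r/\sqrt t\})$ copies.

These results suggest the exponent in Theorem~\ref{thm:main}. Gathering $t$ copies in the plane costs about $\sqrt t$ moves per qubit, which cancels the gain. They do not prove it, because a planar circuit with a constant number of moves per copy can already entangle all $N$ copies. For such a circuit they give only the sample bound $\Omega(kr)$.

Lower bounds from the geometry of a chip go back to Thompson \cite{Thompson}. Du et al.\ \cite{Du} prove depth lower bounds for measurements on a single copy. We know of no earlier unconditional lower bound on the size of geometrically local circuits for rank-$r$ tomography that exceeds the sample complexity polynomially.

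\subsection{Technical Overview}

\paragraph{One scale.} Cut the grid into cubes, and replace each qubit that crosses a cut by a maximally mixed qubit. With $Q$ crossings, the success probability drops by a factor of at most $4^Q$. The remaining measurement is separable across the cubes, and its success probability is exponentially small in $kr$ unless $N$ is large. This proves Theorem~\ref{thm:control}, which we present first.

\paragraph{All scales.} That argument allows an arbitrary measurement inside each cube. For the tight bound we show that a qubit moved between subcubes of a cube with $t\le r^2$ sites is worth only about $\sqrt t$ single-copy measurements. In the plane, about $G/\sqrt t$ moves are of this kind. So every scale contributes about $G$, and there are logarithmically many scales.

We measure information through the state $\omega\propto\sqrt\rho^{\otimes t}E\sqrt\rho^{\otimes t}$ associated with a POVM element $E$. Its one-copy marginals determine the Fisher information, as in \cite{CLL}. A factor $4^Q$ is far too much to lose on these first moments, but it is harmless for the $p$-th root of a $p$-th moment when $p\gg Q$. The main step, Lemma~\ref{lem:lift}, bounds low moments by moments of order about $p$, with additive error about $p\sqrt t$. It plays the role of the level-$d$ inequalities of Boolean analysis \cite{OD}. The factor $\sqrt t$ is the side length of a typical Young diagram with $t$ cells.

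\paragraph{Low rank.} The state $\omega$ records changes of $\rho$ within its range, whereas most parameters of a low-rank state describe the range itself. We therefore use states whose eigenvalues halve from one eigenspace to the next until they are negligible. Any two such states are joined by $O(\log^2k)$ rotations between eigenspaces of comparable weight, and the moments control each of these rotations.

\subsection{Open Questions}

\question{Does Theorem~\ref{thm:main} hold for centrally controlled circuits?}
Our proof uses the independence of different cubes after cutting, which central control destroys.

\question{What is the cost if sites can request fresh copies during the computation, or if the error tends to zero?}
Both theorems assume that all copies are present at the start, and we have determined the cost only at constant error. Neither theorem says anything about all-to-all connectivity.

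\section{The Single-Scale Lower Bound}

In the lower bounds we fix a support of size $k$ and identify its span with $\CC^k$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Sums over outcomes should be read as integrals for continuous POVMs.

For a set $A$ of sites of a grid circuit, define a POVM $\{E^A_z\}$ on the copies in $A$ as follows. Run only the operations inside $A$, discard each qubit that leaves $A$, and supply a maximally mixed qubit for each one that enters. The next lemma is the standard device of guessing a quantum message; see, for example, \cite{Aaronson}.

\begin{lemma}[Cutting]\label{lem:cut}
If $A$ is partitioned into $B_1,\dots,B_b$ and $q$ moves join different parts, then
\[
E^A_{z_1\cdots z_b}\preceq4^q\,E^{B_1}_{z_1}\otimes\cdots\otimes E^{B_b}_{z_b}.
\]
For a centrally controlled circuit and a partition of its sites, let $E_z$ be the POVM element of a transcript $z$ with $q(z)$ moves between parts. There is a POVM $\{E'_z\}$ whose elements are tensor products across the parts, with $E_z\preceq4^{q(z)}E'_z$.
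\end{lemma}
\begin{proof}
The channel that replaces a qubit by $I/2$ is $\mathcal D(X)=\frac14\sum_PPXP$, summed over the four Pauli matrices. Hence $4\mathcal D-\mathrm{id}$ is completely positive. Insert $\mathcal D$ on every move between parts. For a fixed transcript, the resulting completely positive map is a tensor product across the parts.
\end{proof}

We use concentration on the unitary group \cite{MM}. If $f:U(d)\to\mathbb R$ is $\Lambda$-Lipschitz in the Frobenius norm and $U$ is Haar random, then for an absolute constant $C$,
\begin{equation}\label{eq:conc}
\E\,e^{f(U)-\E f}\le e^{C\Lambda^2/d}.
\end{equation}

\begin{lemma}[Guessing a subspace]\label{lem:ball}
Let $\tau\succeq0$ act on $\CC^d$ with $\Tr\tau\le1$ and $\|\tau\|\le1/s$, and let $\Pi$ be a projector of rank $s\le d/7$. Then $\Pr[\Tr(\Pi U\tau U^\dagger)\ge1/4]\le e^{-c_1ds}$ for an absolute constant $c_1>0$.
\end{lemma}
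\begin{proof}
The mean is at most $1/7$ and the Lipschitz constant is at most $2\|\tau\|_F\le2/\sqrt s$. Apply \eqref{eq:conc} and the Chernoff bound.
\end{proof}

Following the likelihood-ratio method of \cite{CHLLS}, we compare the true state with a random alternative. Our alternative has half the rank.

\begin{lemma}[Halving the rank]\label{lem:half}
Let $\rho=\Pi_H/2s$, where $\Pi_H$ projects onto a subspace $H$ of dimension $2s$. Let $v_1,\dots,v_s$ be independent standard complex Gaussian vectors in $H$. Put $Y=\sum_av_av_a^\dagger$ and $\sigma=Y/\Tr Y$. If $1\le t\le s/2$ and $E\succeq0$ acts on $t$ copies with $\Tr(E\rho^{\otimes t})>0$, then
\[
\E\ln\Tr(E\sigma^{\otimes t})\ge\ln\Tr(E\rho^{\otimes t})-3t^2/s.
\]
\end{lemma}
\begin{proof}
Let $g=\lfloor s/t\rfloor$. Choose uniformly random disjoint sets $B_1,\dots,B_t\subseteq[s]$ of size $g$, and let $Y_i=\frac1g\sum_{a\in B_i}v_av_a^\dagger$. Keeping only the terms of $Y^{\otimes t}$ with distinct indices gives
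\[
Y^{\otimes t}\succeq s(s-1)\cdots(s-t+1)\,\E_B\bigotimes_iY_i\succeq s^te^{-t^2/s}\,\E_B\bigotimes_iY_i .
\]
Fix the sets, so that the $Y_i$ are independent. For a unit vector $u\in H$, the variable $g\,u^\dagger Y_iu$ has the Gamma distribution of shape $g$, so $\E\ln u^\dagger Y_iu\ge-1/g$. By concavity, $\E\ln\Tr(XY_i)\ge\ln\Tr(X\Pi_H)-1/g$ for every $X\succeq0$. Apply this to one tensor factor at a time, and use concavity again for the average over the sets. Since $t/g\le2t^2/s$, we obtain
\[
\E\ln\Tr(EY^{\otimes t})\ge t\ln s+\ln\Tr(E\,\Pi_H^{\otimes t})-3t^2/s.
\]
Finally, subtract $t\,\E\ln\Tr Y\le t\ln(2s^2)$.
\end{proof}

\begin{theorem}[Restatement of Theorem~\ref{thm:control}]
Every centrally controlled grid circuit on $\ZZ^D$ that learns the states of rank at most $r$ on $\CC^k$ has cost $\Omega(kr^{1+1/(D+1)})$.
\end{theorem}
\begin{proof}
The average fidelity achievable on a Haar random pure state is at most $(N+1)/(N+k)$ \cite{BM}. A learner achieves at least $0.6$, so $N\ge k/4$. This handles bounded $r$, and we may assume that $r$ is large.

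Let $s=\lfloor r/8\rfloor$ and $w=\lfloor s^{1/(D+1)}\rfloor$. Take $\rho=\Pi_H/2s$ with $H$ Haar random. Partition the grid into cubes of side $w$ with a uniformly random offset. Each move is cut with probability $1/w$. By Markov's inequality, we can fix the offset and the random choice of the circuit so that, with probability at least $1/3$, the output is correct and $q(z)\le3G/w$.

Each cube holds at most $w^D\le s/w\le s/2$ copies. Apply Lemma~\ref{lem:half} to each tensor factor of the operator $E'_z$ from Lemma~\ref{lem:cut}, and then apply Jensen's inequality. This gives
\[
\Tr(E'_z\rho^{\otimes N})\le e^{3N/w}\,\E_{\sigma\mid\rho}\Tr(E'_z\sigma^{\otimes N}).
\]
Writing $\hat\rho_z$ for the output on transcript $z$, we conclude that
\[
\frac13\le4^{3G/w}e^{3N/w}\;\E_\sigma\sum_z\Tr(E'_z\sigma^{\otimes N})\,
\Pr\!\left[\tfrac12\|\hat\rho_z-\rho\|_1\le\tfrac1{10}\;\middle|\;\sigma\right].
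\]

Given $\sigma$, we have $H=\mathrm{range}(\sigma)\oplus H'$, where $H'$ is a Haar random $s$-dimensional subspace of $\mathrm{range}(\sigma)^\perp$. If $\hat\rho_z$ is correct for one choice $H'_0$, then every $\rho$ for which it is correct has $\Tr(\Pi_{H'_0}\rho)\ge\frac12-\frac15$. By Lemma~\ref{lem:ball} with $d=k-s$, the conditional probability above is at most $e^{-c_1(k-s)s}$. Since $\{E'_z\}$ is a POVM, we get $(N+G)/w=\Omega(ks)$.
\end{proof}

\section{The Moments of a Measurement}\label{sec:moments}

In this section $k$ is sufficiently large, $L=\lceil\ln k\rceil$, and $\rho$ is a fixed full-rank state on $\CC^k$. The total number $t$ of copies is always at most $k^2$.

For an integer $\kappa\ge1$ and a set $S$ of copies, let $P^\kappa_S$ project onto the isotypic components, under permutations of $S$, whose Young diagrams have at most $\kappa$ rows and at most $\kappa$ columns. This projector is a central element of the algebra spanned by those permutations. Hence it commutes with every operator that is invariant under them, and the projectors of nested or disjoint sets commute. An operator on $S$ is \emph{$\kappa$-balanced} if it is supported on $P^\kappa_S$. The following standard facts are explained in Appendix~\ref{app:young}.

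\begin{lemma}[Young diagrams]\label{lem:young}\leavevmode
\begin{enumerate}
\item If $S'\subseteq S$, then $P^\kappa_S\preceq P^\kappa_{S'}$.
\item A tensor product of $b$ operators that are $\kappa$-balanced is $b\kappa$-balanced.
\item For a copy $e\notin S$, the sum of swaps $\sum_{a\in S}(a\;e)$ commutes with $P^\kappa_S$ and has norm at most $\kappa$ on its range.
\item If $100|S|\le\kappa^2$ and $\kappa\|\rho\|\le1$, then $\Tr(P^\kappa_S\rho^{\otimes S})\ge1-e^{-\kappa}$.
\end{enumerate}
\end{lemma}

Let $\cV=\{a\in\CC^{k\times k}:\Tr(\rho a)=0\}$, with the Frobenius norm. This space is closed under adjoints. For an operator $\xi$ on $p$ copies, let $\xi[S]$ be the sum of $\xi$ over all ordered $p$-tuples of distinct copies in $S$. We write $\xi[t]$ when $S$ consists of all $t$ copies, and $\omega(X)$ for $\Tr(\omega X)$.

\begin{definition}[Moments]
Let $\omega$ be a state on $t$ copies. Assign each copy independently and uniformly to one of three sets $S_1,S_2,S_3$. For $\xi\in\cV^{\otimes p}$, let $w(\xi)=9^p\,\E\,\omega(\xi[S_1]^\dagger\xi[S_1])$. With maxima over unit vectors $\xi\in\cV^{\otimes p}$, define
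\[
F_p=\max_\xi|\omega(\xi[t])|,\qquad W_p=\max_\xi w(\xi),\qquad V_p=\max_{1\le m\le p}W_m^{1/m}.
\]
\end{definition}

We have $F_0=W_0=1$, and $F_p=W_p=0$ for $p>t$. Since $\xi[t]=3^p\,\E\,\xi[S_1]$, Cauchy--Schwarz gives $F_p^2\le W_p$. The quantity $F_p$ behaves well under tensor products, while $W_p$ is monotone in $\omega$ and so behaves well under cutting. We need to bound $W$ in terms of $F$.

The first step is a norm bound. The recursion in its proof is the one behind the higher Capelli identities \cite{Okounkov}.

\begin{lemma}[Sums of disjoint swaps]\label{lem:swap}
Let $\cS_i=\sum_{x,y\in[k]^i}\kb yx\otimes(\kb xy)[S]$, acting on $i$ auxiliary copies and the copies in $S$. Then $\|\cS_iP^\kappa_S\|\le(2\kappa)^i$.
\end{lemma}
\begin{proof}
Call the auxiliary copies $e_1,\dots,e_i$. Then $\cS_i$ is the sum of $(a_1\;e_1)\cdots(a_i\;e_i)$ over distinct $a_1,\dots,a_i\in S$. If $g=(a_1\;e_1)\cdots(a_{i-1}\;e_{i-1})$ is a term of $\cS_{i-1}$ and $j<i$, then $g\,(a_j\;e_i)=(e_j\;e_i)\,g$. Therefore
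\[
\cS_i=\cS_{i-1}\sum_{a\in S}(a\;e_i)-\sum_{j<i}(e_j\;e_i)\,\cS_{i-1}.
\]
By Lemma~\ref{lem:young}(1), each $g$ maps the range of $P^\kappa_S$ into the range of $P^\kappa_{\{e_1,\dots,e_{i-1}\}}$. So Lemma~\ref{lem:young}(3) applies to both terms, and $\|\cS_iP^\kappa_S\|\le2\kappa\|\cS_{i-1}P^\kappa_S\|$.
\end{proof}

\begin{lemma}[Expanding a square]\label{lem:square}
If $\omega$ is $\kappa$-balanced and $0\le i_0<m\le t$, then
\[
W_m\le k^{7i_0}\max_{2(m-i_0)\le p\le2m}F_p+\sum_{i_0<i\le m}\frac{(18\kappa m^2)^i}{i!}\,W_{m-i}.
\]
\end{lemma}
\begin{proof}
Symmetrizing the tensor factors of $\xi$ preserves $\xi[S]$ and does not increase the norm. So let $\xi\in\cV^{\otimes m}$ be a symmetric unit vector. For each $i$, write $\xi=\sum_{u,y\in[k]^i}\kb uy\otimes\xi_{uy}$, where $\xi_{uy}\in\cV^{\otimes(m-i)}$ and $\sum_{u,y}\|\xi_{uy}\|_F^2=1$. Define an operator on $2m-i$ copies by
\[
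\eta_i=\sum_{u,x,y}\xi_{ux}^\dagger\otimes\kb xy\otimes\xi_{uy}.
\]
The triangle inequality over $u$ gives $\|\eta_i\|_F\le1$. Group the terms of $\xi[S_1]^\dagger\xi[S_1]$ by the number $i$ of copies shared by the two tuples. This yields
\begin{equation}\label{eq:expand}
w(\xi)=\sum_{i=0}^m\binom mi^2i!\;3^i\,\omega(\eta_i[t]),
\qquad\text{where }\binom mi^2i!\le\frac{m^{2i}}{i!}.
\end{equation}

For $i\le i_0$, decompose each of the $i$ middle factors as $a=(a-\Tr(\rho a)I)+\Tr(\rho a)I$. The first map takes values in $\cV$ and has norm at most $1+\sqrt k$. The functional $a\mapsto\Tr(\rho a)$ has norm at most $1$, and summing an identity factor over its position multiplies by at most $t$. Hence
\[
|\omega(\eta_i[t])|\le(2k^2)^i\max_{2m-2i\le p\le2m}F_p.
\]
Since $m\le k^2$ and $\sum_{i\le i_0}(6k^6)^i\le k^{7i_0}$, these terms give the first part of the bound.

For $i>i_0$, place the three parts of $\eta_i$ on the three random sets, where they commute:
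\[
\eta_i[t]=3^{2m-i}\,\E\sum_{u,x,y}\xi_{uy}[S_3]\;(\kb xy)[S_2]\;\xi_{ux}[S_1]^\dagger .
\]
Put $X_{u,j}=\sum_x|x\rangle\otimes\xi_{ux}[S_j]^\dagger\sqrt\omega$ for $j\in\{1,3\}$. Then
\[
\omega(\eta_i[t])=3^{2m-i}\,\E\sum_u\Tr(X_{u,3}^\dagger\,\cS_i\,X_{u,1}),
\]
where $\cS_i$ is taken with $S=S_2$. By Lemma~\ref{lem:young}(1), $P^\kappa_{S_2}X_{u,1}=X_{u,1}$. Moreover,
\[
\E\sum_u\|X_{u,j}\|_F^2=9^{-(m-i)}\sum_{u,x}w(\xi_{ux}^\dagger)\le9^{-(m-i)}W_{m-i}.
\]
Lemma~\ref{lem:swap} and Cauchy--Schwarz now give $|\omega(\eta_i[t])|\le(6\kappa)^iW_{m-i}$. Substitute this into \eqref{eq:expand}.
\end{proof}

\begin{lemma}[High moments control low moments]\label{lem:lift}
Let $C_0=30000$. If $\omega$ is $\kappa$-balanced, then for every $p\ge1$,
\[
V_p\le e^{3/L}\max_{p<p'\le2p}F_{p'}^{2/p'}+C_0L^3\kappa p.
\]
\end{lemma}
\begin{proof}
Assume that $V_p>C_0L^3\kappa p$. Let $\alpha=1/L^2$ and $\beta=1/(40L^3)$. Choose $1\le m\le\min\{p,t\}$ to maximize $m^\alpha W_m^{1/m}$, and put $v=W_m^{1/m}$. Then
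\begin{equation}\label{eq:maximal}
W_{m'}^{1/m'}\le(m/m')^\alpha\,v\qquad(1\le m'\le p).
\end{equation}
Since $m\le k^2$, this gives $V_p\le e^{2/L}v\le2v$. It also gives $W_{m-i}\le e^{\alpha i}v^{m-i}\le2^iv^{m-i}$ for $i\le m$.

Apply Lemma~\ref{lem:square} with $i_0=\lfloor\beta m\rfloor$. Its sum over $i>i_0$ is at most $\delta v^m$, where
\[
\delta=\sum_{i>\beta m}\frac{x^i}{i!},\qquad x=\frac{36\kappa m^2}{v}\le\frac{\beta m}{10}.
\]
If $\beta m<1$, then $\delta\le e^x-1\le\beta m/5$. Otherwise $\delta\le\sum_{i\ge1}(e/10)^i\le1/2$. In both cases $1-\delta\ge e^{-\beta m}$. So there is a $p'$ with $3m/2\le p'\le2m$ and
\[
F_{p'}\ge e^{-\beta m}k^{-7\beta m}v^m\ge(e^{-\alpha/5}v)^m.
\]
As $e^{-\alpha/5}v\ge1$, it follows that $F_{p'}^{2/p'}\ge e^{-\alpha/5}v$.

If $p'\le p$, then \eqref{eq:maximal} gives $F_{p'}^{2/p'}\le W_{p'}^{1/p'}\le(2/3)^\alpha v$, a contradiction. Hence $p<p'\le2p$, and $V_p\le e^{2/L+\alpha/5}F_{p'}^{2/p'}$.
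\end{proof}

We now pass from states to measurements. A \emph{sub-POVM} is a family $\cM=\{E_z\}$ with $E_z\succeq0$ and $\sum_zE_z\preceq I$. For its nonzero elements, put
\[
\pi_z=\Tr(E_z\rho^{\otimes t}),\qquad
\omega_z=\sqrt\rho^{\otimes t}E_z\sqrt\rho^{\otimes t}/\pi_z,\qquad
\E_\cM f=\sum_z\pi_zf(\omega_z).
\]
Then $\E_\cM\,\omega\preceq\rho^{\otimes t}$, and $\omega_z$ is $\kappa$-balanced whenever $E_z$ is. The weights sum to at most one, so $(\E_\cM f^p)^{1/p}$ is nondecreasing in $p$ for $f\ge0$.

\begin{definition}
A sub-POVM $\cM$ is \emph{$(\Phi,K)$-bounded} at $\rho$ if $\E_\cM V_p^p\le(\Phi+Kp)^p$ for every integer $p\ge1$.
\end{definition}

Every measurement on one copy is $(3,0)$-bounded, since $w(\xi)=3\,\omega(\xi^\dagger\xi)\le3$ for unit $\xi\in\cV$. We will twice use the inequality
\begin{equation}\label{eq:rising}
(x+Kp)^p\le\prod_{l=1}^p(x+eKl)\qquad(x,K\ge0),
\end{equation}
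which follows from superadditivity of the geometric mean and $p!\ge(p/e)^p$.

\begin{lemma}[Independent measurements]\label{lem:product}
Let $\cM_1,\dots,\cM_b$ act on disjoint sets of at most $\kappa/\|\rho\|$ copies each. Suppose that $\cM_a$ is $(\Phi_a,K)$-bounded, and let $\Phi=\sum_a\Phi_a$. For every $p\ge b$, their tensor product satisfies
\[
\E\,F_p^2\le\big((1+1/L)\Phi+17Kp+3b^8L^3\kappa p\big)^p.
\]
\end{lemma}
\begin{proof}
In an orthonormal Hermitian basis of $\cV$, the functional $\xi\mapsto\omega(\xi[t])$ on $\cV^{\otimes p}$ is a real symmetric tensor $T^{(p)}(\omega)$ of norm $F_p$.

\emph{Step 1: one factor.} Fix $a$. View $T^{(i+u)}(\omega)$ as a matrix $\Gamma$ with $i$ row indices and $u$ column indices. Let $\Sigma=\E_{\cM_a}\Gamma^{\mathsf T}\Gamma$ and $Y=\Phi_a+2K(i+u)$. Then $\Tr\Sigma=\E F_{i+u}^2\le Y^{i+u}$.

Let $\zeta\in\cV^{\otimes u}$ be a fixed unit vector. Since $(\xi\otimes\zeta)[t]=3^{i+u}\,\E\,\xi[S_1]\zeta[S_2]$, Cauchy--Schwarz gives $\|\Gamma\zeta\|^2\le W_i\,w(\zeta)$. The mean of $w(\zeta)$ is at most its value at $\omega=\rho^{\otimes t}$. At that state, two tuples with different underlying sets contribute zero, by the definition of $\cV$. There are at most $t^uu!$ other pairs of tuples. Each lies in $S_1$ with probability $3^{-u}$ and contributes at most $\|\rho\|^u$. Thus $\E\,w(\zeta)\le(3u\kappa)^u$. Using also $w(\zeta)\le W_u$ and $W_i^2W_u\le V_{2i+u}^{2i+u}$, we get
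\[
\E\|\Gamma\zeta\|^2\le(\E\,w(\zeta))^{1/2}(\E\,W_i^2W_u)^{1/2}\le(3u\kappa)^{u/2}\,Y^{i+u/2}.
\]
This bounds $\|\Sigma\|$. Let $y=(\Phi+2Kp)^{3/4}(3p\kappa)^{1/4}$. For $i+u\le p$ we obtain
\begin{equation}\label{eq:sigma}
\|\Sigma\|_F\le(\|\Sigma\|\Tr\Sigma)^{1/2}\le Y^iy^u.
\end{equation}

\emph{Step 2: one term of the product.} We have $T^{(p)}(\bigotimes_a\omega_a)=\sum_{f:[p]\to[b]}T_f$, where $T_f$ places the tensor of $\omega_a$ on the positions $f^{-1}(a)$. Fix $f$ and $f'$ that disagree in $j$ positions. Let $i_a$, $u_a$ and $u'_a$ count the positions where $f=f'=a$, where $f=a\ne f'$, and where $f'=a\ne f$. Let $\Gamma_a$ and $\Gamma'_a$ be the matrices of Step 1 for $(i_a,u_a)$ and $(i_a,u'_a)$, with corresponding $\Sigma_a$ and $\Sigma'_a$.

By independence, $\E\langle T_f,T_{f'}\rangle$ is a full contraction of the tensors $R_a=\E\,\Gamma_a^{\mathsf T}\Gamma'_a$ in which every index joins two different tensors. By repeated Cauchy--Schwarz, it is at most $\prod_a\|R_a\|_F$. With two independent outcomes $z,z'$ of $\cM_a$,
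\[
\|R_a\|_F^2=\E\big\langle\Gamma_a(z)\Gamma_a(z')^{\mathsf T},\,\Gamma'_a(z)\Gamma'_a(z')^{\mathsf T}\big\rangle\le\|\Sigma_a\|_F\|\Sigma'_a\|_F.
\]
Put $\Phi'_a=\Phi_a+2K(u_a+u'_a)$, so that $\sum_a\Phi'_a\le\Phi+4Kp$. Then \eqref{eq:sigma} gives
\[
\E\langle T_f,T_{f'}\rangle\le y^j\prod_a(\Phi'_a+2Ki_a)^{i_a}.
\]

\emph{Step 3: summing.} There are at most $\binom pjb^{2j}$ ways to choose the positions of disagreement and the values of $f,f'$ there. This choice fixes every $\Phi'_a$. By \eqref{eq:rising} and the Vandermonde identity for rising factorials, the sum of $\prod_a(\Phi'_a+2Ki_a)^{i_a}$ over the values at the other positions is at most
\[
\prod_{l=0}^{p-j-1}\big(\Phi+4Kp+2eK(b+l)\big)\le(\Phi+15Kp)^{p-j}.
\]
Hence $\E F_p^2\le(\Phi+15Kp+b^2y)^p$. The weighted AM--GM inequality gives $b^2y\le(\Phi+2Kp)/L+3b^8L^3\kappa p$, which finishes the proof.
\end{proof}

The next proposition turns the factor $4^q$ of the cutting lemma into an additive term that is linear in $q$.

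\begin{proposition}[Joining measurements]\label{prop:join}
Assume the hypotheses of Lemma~\ref{lem:product}. Assume also that the elements $E^a_{z_a}$ of every $\cM_a$ are $\kappa$-balanced, that $L^2\ge b$, and that $K\ge C_1L^3\kappa$ with $C_1=3b^8+C_0b$. Let $\cM$ be a sub-POVM with
\[
E_{z_1\cdots z_b}\preceq4^q\,P\,(E^1_{z_1}\otimes\cdots\otimes E^b_{z_b})\,P,
\]
where $q\ge1$ is an integer and $P=P^{\kappa'}_{[t]}$ for some $\kappa'$. Then $\cM$ is $(e^{10/L}\Phi+100KL^2q,\;100K)$-bounded.
\end{proposition}
\begin{proof}
Both $\cM$ and the product measurement have $b\kappa$-balanced elements, by Lemma~\ref{lem:young}(2). Let $p\ge L^2q$, so that $p^{1/p}\le e^{1/L}$ and $4^{q/p}\le e^{1/L}$. Take $L^p$ norms in Lemma~\ref{lem:lift}, bounding the $p$-th power of the maximum by a sum of $p$ terms. For either measurement this gives
\begin{equation}\label{eq:lp}
(\E V_p^p)^{1/p}\le e^{4/L}\max_{p<p'\le2p}(\E F_{p'}^2)^{1/p'}+Kp.
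\end{equation}
For the product measurement, Lemma~\ref{lem:product} then yields $(\E_\otimes V_p^p)^{1/p}\le e^{5/L}\Phi+40Kp$, since $L$ is large.

The quantity $\pi_zW_p(\omega_z)$ is the maximum of $\Tr(E_zO)$ over a fixed set of permutation-invariant operators $O\succeq0$. Each such $O$ commutes with $P$, so $POP\preceq O$. Therefore, for all $p\ge L^2q$,
\[
\E_\cM F_p^2\le\E_\cM W_p\le4^q\,\E_\otimes W_p\le4^q(e^{5/L}\Phi+40Kp)^p.
\]
Insert this into \eqref{eq:lp} for $\cM$. We obtain $(\E_\cM V_p^p)^{1/p}\le e^{10/L}\Phi+100Kp$ for $p\ge L^2q$. The left side is nondecreasing in $p$, which covers smaller $p$.
\end{proof}

\section{The Multiscale Lower Bound}

Keep $k$ large and $L=\lceil\ln k\rceil$, and assume $r\ge L^{10}$. We first define the hard states. Let
\[
J=\lceil5\log_2k\rceil,\qquad s=\lfloor r/(2J)\rfloor,
\]
and fix orthogonal $s$-dimensional subspaces $H_0,\dots,H_{2J-1}$ of $\CC^k$. Let $H=H_0\oplus\cdots\oplus H_{J-1}$. The state $\rho_0$ has eigenvalue $2^{-j}/Z$ on $H_j$ for $j<J$, and eigenvalue $2^{-J}/Z$ on $H^\perp$. The normalization satisfies $s\le Z\le2s+k^{-4}$. Put $\rho_U=U\rho_0U^\dagger$. Then $\|\rho_U\|\le1/s$, and $\rho_U$ is within trace distance $k^{-4}$ of a state of rank $Js\le r$.

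\begin{lemma}[Bounded measurements reveal little]\label{lem:path}
There are absolute constants $0<c_2\le1$ and $C_2$ with the following property. Consider a POVM with an outcome $\bot$ whose probability on $\rho_U^{\otimes t}$ does not depend on $U$. Suppose that the other outcomes form a sub-POVM that is $(\Phi,K)$-bounded at every $\rho_U$, where $K\le\min\{\Phi,\,c_2s/L^4\}$. Let $\mu_U$ be the outcome distribution on $\rho_U^{\otimes t}$. For independent Haar random $U$ and $U'$,
\[
\E\sum_z\frac{\mu_U(z)^2}{\mu_{U'}(z)}\le\exp(C_2L^4\Phi/s).
\]
\end{lemma}
\begin{proof}
We omit zero POVM elements, so all probabilities are positive.

\emph{Step 1: one rotation.} Call a Hermitian matrix $X$ \emph{adjacent} if $\|X\|\le\pi$ and $X$ is supported on some $H_j\oplus H_{j+1}$. Define the score
\[
\ell_X(U,z)=\frac{d}{d\tau}\Big|_{\tau=0}\ln\mu_{Ue^{i\tau X}}(z).
\]
It is zero for $z=\bot$. Let $a=\rho_0^{-1/2}\,i[X,\rho_0]\,\rho_0^{-1/2}$. This matrix is nonzero only in the two off-diagonal blocks between $H_j$ and $H_{j+1}$. The two eigenvalues differ by a factor of at most $2$, so $\|a\|\le\pi$. Take moments at $\rho=\rho_U$. Then $UaU^\dagger\in\cV$, and for $z\ne\bot$,
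\[
\ell_X(U,z)=\omega_z\big((UaU^\dagger)[t]\big)=\Tr(T\,UaU^\dagger),
\]
where $T$ depends only on $\rho_U$ and $z$, and $\|T\|_F^2=F_1^2\le V_1$.

Let $U$ be Haar random and $z\sim\mu_U$. Replace $U$ by $UB$, with $B$ Haar random on $H_j$ and the identity elsewhere. This changes neither $\rho_U$ nor the joint law of $(U,z)$. As a function of $B$, the score has mean zero and is $2\pi F_1$-Lipschitz. So \eqref{eq:conc} gives $\E_Be^{\theta\ell_X}\le e^{xV_1}$, where $x=4\pi^2C\theta^2/s$. If $eKx\le1/2$, then \eqref{eq:rising} and the binomial series give
\begin{equation}\label{eq:score}
\E\,e^{\theta\ell_X}\le1+\sum_{p\ge1}\frac{x^p}{p!}\prod_{l=1}^p(\Phi+eKl)\le e^{2x(\Phi+eK)}\le e^{8x\Phi}.
\end{equation}

\emph{Step 2: a short path.} Write $U'=UR$, with $R$ independent of $U$, and fix $R$. The state $R\rho_0R^\dagger$ depends only on the restriction of $R$ to $H$. The projection of $RH$ to $H^\perp$ has dimension at most $Js$. So there is a unitary $B$, equal to the identity on $H$, such that $B^\dagger RH\subseteq H_0\oplus\cdots\oplus H_{2J-1}$. Extend $B^\dagger R|_H$ to a unitary $R'$ of this direct sum, acting as the identity outside it. Then $(\rho_U,\rho_{UR})=(\rho_{UB},\rho_{UBR'})$, and $UB$ is Haar random. We may therefore assume that $R=R'$.

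Eliminate the blocks of $R'$ below the diagonal by unitaries on two consecutive block rows. This takes $\binom{2J}2$ steps and leaves a block diagonal unitary, which takes $J$ more. Thus $R'$ is a product of $M=2J^2$ unitaries $e^{iX}$ with $X$ adjacent. Equivalently, there is a path $(R_\tau)_{0\le\tau\le M}$ from $I$ to $R'$ with $\dot R_\tau=iR_\tau X_\tau$, where $X_\tau$ is adjacent and piecewise constant.

\emph{Step 3: integrating the score.} We use a self-bounding argument due to Cruzeiro \cite{Cruzeiro}. Let $\nu_\tau$ be the joint density of a Haar random $U$ and $z\sim\mu_{UR_\tau}$, and let $\ell_\tau=\partial_\tau\ln\nu_\tau$. Since $UR_\tau$ is Haar random, $\ell_\tau$ satisfies \eqref{eq:score} under $\nu_\tau$. Let $\Xi=\sup_{\tau,\tau'}\int\nu_{\tau'}^2/\nu_\tau$. This is finite, because $\rho_U\preceq2^J\rho_{U'}$ for all $U,U'$.

By Jensen's inequality, $(\nu_{\tau'}/\nu_\tau)^2$ is at most the average of $e^{2(\tau'-\tau)\ell_u}$ over $u$ between $\tau$ and $\tau'$. By Cauchy--Schwarz,
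\[
\int\nu_\tau\,e^{2(\tau'-\tau)\ell_u}\le\Big(\int\frac{\nu_\tau^2}{\nu_u}\Big)^{1/2}\Big(\int\nu_u\,e^{4(\tau'-\tau)\ell_u}\Big)^{1/2}.
\]
Apply \eqref{eq:score} with $|\theta|\le4M=O(L^2)$, which is allowed when $c_2$ is small. We get $\Xi\le\Xi^{1/2}\exp(C_2L^4\Phi/s)^{1/2}$, and the lemma follows.
\end{proof}

\begin{theorem}[Restatement of Theorem~\ref{thm:main}]
For $D\ge2$, every grid circuit on $\ZZ^D$ that learns the states of rank at most $r$ on $\CC^k$ satisfies $N+r^{1-2/D}G=\Omega(kr^2/\log^{13}k)$.
\end{theorem}
\begin{proof}
If $k$ is bounded or $r<L^{10}$, the claim follows from Theorem~\ref{thm:control}. We may also assume that $N\le k^3$. On input $\rho_U^{\otimes N}$, the output is then within trace distance $1/9$ of $\rho_U$ with probability at least $2/3-1/k$. Call such an output correct. Fix the random choice of the circuit so that this probability bound holds on average over $U$. For a set of $U$ of Haar measure at least $1/4$, the output is now correct with probability at least $1/2$.

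\emph{The scales.} Let $b=100^D$ and
\[
\kappa_j=10L\,b^{j/2},\qquad K_j=C_1L^3\kappa_j.
\]
Since $D\ge2$, we have $100K_{j-1}\le K_j$. Let $h$ be the largest integer with $K_h\le c_2s/L^4$. Then $0\le h\le L$, $\kappa_h\le s$, and $b^{h/2}=\Theta(s/L^8)$.

For $0\le j\le h$, take nested partitions of $\ZZ^D$ into cubes of side $100^j$. Let $Q_j$ be the number of moves between different cubes of level $j$. Under a common random translation, $\E Q_j=b^{-j/D}G$. So we can fix a translation with
\begin{equation}\label{eq:cuts}
\sum_{j=0}^hb^{j/2}Q_j\le2L\,r^{1-2/D}G.
\end{equation}

Consider the graph on the sites of the circuit whose edges are the moves. A \emph{block} of level $j$ is a nonempty intersection of a connected component with a cube of level $j$. Its \emph{children} are the blocks of level $j-1$ inside it, of which there are at most $b$. A block is \emph{branching} if it has at least two children. Let $q_A$ count the moves between different children of $A$. A component with $x$ blocks of level $j-1$ has at least $x-1$ moves between them, and at most $x-1$ branching blocks of level $j$. Hence
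\begin{equation}\label{eq:branch}
\sum_{A\text{ branching, of level }j}(q_A+1)\le2Q_{j-1}.
\end{equation}

\emph{The recursion.} For a block $A$ of level $j$, define $\Pi_A=P^{\kappa_j}_A\prod_B\Pi_B$, where $B$ ranges over the children of $A$. This is a product of commuting projectors on the copies in $A$. Let $\cM_A=\{\Pi_AE^A_z\Pi_A\}$. We show by induction that $\cM_A$ is $(\Phi_A,K_A)$-bounded at every $\rho_U$, for numbers independent of $U$ with $K_A\le\min\{\Phi_A,K_j\}$.

At level $0$, take $(3,0)$ if the site holds a copy and $(0,0)$ otherwise. A block with one child has the same sub-POVM as that child, so it keeps the same pair. For a branching block, Lemma~\ref{lem:cut} gives
\[
\Pi_AE^A_z\Pi_A\preceq4^{q_A+1}\,P^{\kappa_j}_A\Big(\bigotimes_B\Pi_BE^B_{z_B}\Pi_B\Big)P^{\kappa_j}_A.
\]
Each child has $\kappa_{j-1}$-balanced elements and at most $b^{j-1}\le\kappa_{j-1}s$ copies, and $A$ has at most $b^j\le k^2$ copies. We may pad the list of children with trivial measurements on no copies. Proposition~\ref{prop:join} then applies with $K=K_{j-1}$, and lets us take
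\[
\Phi_A=e^{10/L}\sum_B\Phi_B+100K_{j-1}L^2(q_A+1),\qquad K_A=100K_{j-1}.
\]
This completes the induction. From now on, $A$ ranges over the blocks of level $h$. Since $e^{10h/L}\le e^{10}$, equations \eqref{eq:branch} and \eqref{eq:cuts} give
\begin{equation}\label{eq:total}
\sum_A\Phi_A=O\Big(N+L^6\sum_{j<h}b^{j/2}Q_j\Big)=O\big(N+L^7r^{1-2/D}G\big).
\end{equation}

\emph{The last cut.} Complete $\cM_A$ to a POVM by adding the outcome $\bot$ with element $I-\Pi_A$. This element commutes with the tensor power of every unitary, so its probability does not depend on $U$. Let $\mu^A_U$ be the outcome distribution, and let $\mu_U=\bigotimes_A\mu^A_U$. Let $\mathcal G_U$ be the set of outcome tuples without $\bot$ on which the output is correct for $\rho_U$.

The projector $\prod_A\Pi_A$ commutes with $\rho_U^{\otimes N}$. By Lemma~\ref{lem:young}(4), its complement has probability at most $(h+1)Ne^{-10L}\le1/k$. So, by Lemma~\ref{lem:cut}, the circuit is correct with probability at most $1/k+4^{Q_h}\mu_U(\mathcal G_U)$.

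Draw $U$ and $U'$ independently, and put $\chi_A=\sum_z\mu^A_U(z)^2/\mu^A_{U'}(z)\ge1$. We have three events.
\begin{enumerate}
\item With probability at least $1/4$, we have $\mu_U(\mathcal G_U)\ge4^{-Q_h-1}$, by the choice of the circuit.
\item With probability at least $9/10$, we have $\sum_A\ln\chi_A\le10C_2L^4\sum_A\Phi_A/s$. This follows from Lemma~\ref{lem:path} and the inequalities of Jensen and Markov.
\item With probability at least $9/10$, we have $\mu_{U'}(\mathcal G_U)\le10e^{-c_1ks}$. Indeed, suppose that a fixed output is correct for $U_0$, and let $\Pi$ project onto $U_0H_0$. Every $U$ for which it is correct has $\Tr(\Pi\rho_U)\ge s/Z-2/9\ge1/4$. Now apply Lemma~\ref{lem:ball} and Markov's inequality.
\end{enumerate}
Choose $U$ and $U'$ for which all three hold. Cauchy--Schwarz gives $\mu_U(\mathcal G_U)^2\le\mu_{U'}(\mathcal G_U)\prod_A\chi_A$. Taking logarithms,
\[
ks=O\Big(Q_h+\frac{L^4}s\sum_A\Phi_A\Big).
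\]
By \eqref{eq:cuts}, $Q_h=O(L^9r^{1-2/D}G/s)$. Together with \eqref{eq:total}, this gives $ks^2=O(L^4N+L^{11}r^{1-2/D}G)$. Since $s=\Theta(r/L)$, the theorem follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Aaronson} S.~Aaronson. Limitations of quantum advice and one-way communication. \emph{Theory of Computing} 1, 2005.
\bibitem{BM} D.~Bru\ss{} and C.~Macchiavello. Optimal state estimation for $d$-dimensional quantum systems. \emph{Physics Letters A} 253, 1999.
\bibitem{CHLLS} S.~Chen, B.~Huang, J.~Li, A.~Liu and M.~Sellke. When does adaptivity help for quantum state learning? \emph{FOCS}, 2023.
\bibitem{CLL} S.~Chen, J.~Li and A.~Liu. An optimal tradeoff between entanglement and copy complexity for state tomography. arXiv:2402.16353, 2024.
\bibitem{Cruzeiro} A.~B.~Cruzeiro. \'Equations diff\'erentielles ordinaires: non explosion et mesures quasi-invariantes. \emph{J.~Funct.~Anal.} 54, 1983.
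\bibitem{Du} Z.~Du, S.~Cheng, H.~Ye, J.~Chen, X.~Yuan and X.~Ma. Complexity-driven transitions in quantum observation. arXiv:2606.09765, 2026.
\bibitem{Fulton} W.~Fulton. \emph{Young Tableaux}. Cambridge University Press, 1997.
\bibitem{GGHSS} S.~Grewal, M.~Gupta, W.~He, A.~Sen and M.~Singhal. Nearly time-optimal pure state tomography with Pauli measurements. arXiv:2601.04444, 2026.
\bibitem{GKKT} M.~Gu\c{t}\u{a}, J.~Kahn, R.~Kueng and J.~A.~Tropp. Fast state tomography with optimal error bounds. \emph{J.~Phys.~A} 53, 2020.
\bibitem{HHJWY} J.~Haah, A.~W.~Harrow, Z.~Ji, X.~Wu and N.~Yu. Sample-optimal tomography of quantum states. \emph{IEEE Trans.\ Inf.\ Theory} 63, 2017.
\bibitem{KLMR} U.~Keskin, J.~Luo, M.~Majid and M.~Radzihovsky. Tight lower bounds for state tomography with limited entanglement. arXiv:2609.05718, 2026.
\bibitem{MM} E.~Meckes and M.~Meckes. Spectral measures of powers of random matrices. \emph{Electron.\ Commun.\ Probab.} 18, 2013.
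\bibitem{NZ} A.~Nayak and X.~Zhou. Optimal low-rank quantum state tomography with bounded-sample joint measurements. arXiv:2609.10514, 2026.
\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{OW} R.~O'Donnell and J.~Wright. Efficient quantum tomography. \emph{STOC}, 2016.
\bibitem{Okounkov} A.~Okounkov. Quantum immanants and higher Capelli identities. \emph{Transformation Groups} 1, 1996.
\bibitem{OV} A.~Okounkov and A.~Vershik. A new approach to representation theory of symmetric groups. \emph{Selecta Mathematica} 2, 1996.
\bibitem{PTJ} G.~Park, Y.~S.~Teo and H.~Jeong. Resource-efficient shadow tomography using equatorial stabilizer measurements. Preprint, 2023.
\bibitem{PSTW} A.~Pelecanos, J.~Spilecki, E.~Tang and J.~Wright. Mixed state tomography reduces to pure state tomography. Preprint, 2025.
\bibitem{Sen} A.~Sen. Learning sparse quantum states. arXiv:2609.12219, 2026.
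\bibitem{TWZ} E.~Tang, J.~Wright and M.~Zhandry. Conjugate queries can help. Preprint, 2025.
\bibitem{Thompson} C.~D.~Thompson. Area-time complexity for VLSI. \emph{STOC}, 1979.
\bibitem{Tropp} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found.\ Comput.\ Math.} 12, 2012.
\end{thebibliography}

\appendix
\begin{center}{\LARGE\textbf{Appendix}}\end{center}

\section{Upper Bounds}

These bounds adapt known algorithms. We include them to show that Theorem~\ref{thm:main} is tight.

\begin{proposition}\label{prop:upper}
Grid circuits on $\ZZ^D$ can learn $k$-sparse states of rank at most $r$ in each of the following ways.
\begin{enumerate}
\item With unknown support, using $N=O(kr^2\log k)$ copies and no moves. Each copy is measured using $O(n^2)$ nearest-neighbor gates on its own $n$ qubits, arranged on a line.
\item With known support, using $N=O(kr)$ copies and $G=O(kr^{1+2/D}\log k)$ moves.
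\end{enumerate}
\end{proposition}
\begin{proof}
(1) We combine equatorial stabilizer measurements \cite{PTJ} with the analysis of \cite{GKKT}. Let $N_0=C'kr^2\log k$ for a large constant $C'$. Measure $N_0$ copies in the computational basis. Let $\hat p$ be the empirical distribution, and let $\Pi$ project onto the strings seen. The expected mass of the unseen strings is at most $k/N_0$. So, with high constant probability, $\|\rho-\Pi\rho\Pi\|_1$ is a small constant and every entry of $\hat p$ has error $O(N_0^{-1/2})$.

To each of $N_0$ further copies, apply a random power of $\mathrm{diag}(1,i)$ to every qubit and a CZ gate with probability $1/2$ to every pair. Then measure in the Hadamard basis. A swap network does this with $O(n^2)$ gates. The measurement vectors are $v=2^{-n/2}\sum_x\phi_x|x\rangle$, where $\phi_x=i^{a\cdot x}(-1)^{q(x)}$, $a\in\ZZ_4^n$ and $q$ is a quadratic form. For uniform $a$ and $q$, the mean of $\phi_x\phi_{y'}\bar\phi_y\bar\phi_{x'}$ is $1$ if $\{x,y'\}=\{y,x'\}$ as multisets, and $0$ otherwise. Hence the observed vector satisfies $\E\,2^nvv^\dagger=I+\rho-\mathrm{diag}(\rho)$.

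The matrix $A=2^n\Pi vv^\dagger\Pi$ has $\|A\|=\Tr\Pi\le k$ and $\E A^2\preceq k\,\E A\preceq2kI$. Let $\bar A$ be its empirical mean. By the matrix Bernstein inequality \cite{Tropp}, with high constant probability the matrix $\bar A-\Pi+\mathrm{diag}(\hat p)$ is within $\delta/r$ of $\Pi\rho\Pi$ in operator norm, where $\delta\to0$ as $C'\to\infty$. A positive semidefinite matrix of rank at most $r$ that is nearest to it in operator norm is within $4\delta$ of $\Pi\rho\Pi$ in trace norm. Normalize that matrix and output it.

(2) By \cite[Theorem~1.2]{NZ}, nonadaptive joint measurements on batches of at most $r^2$ copies learn rank-$r$ states on $\CC^k$ to any fixed trace distance, with probability $2/3$, from $O(kr)$ copies. Place each batch in its own cube of side $O(r^{2/D})$. Compress every copy to $\lceil\log_2k\rceil$ qubits on its site, move the batch to one corner, and measure it there.
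\end{proof}

\section{Young Diagrams}\label{app:young}

\begin{proof}[Proof of Lemma~\ref{lem:young}]
(1) By the branching rule, restricting the representation with diagram $\lambda$ to a smaller symmetric group produces only diagrams contained in $\lambda$ \cite{Fulton}.

(2) By the Littlewood--Richardson rule, the first row of any diagram in the product of $\lambda$ and $\mu$ has length at most $\lambda_1+\mu_1$. The same holds for first columns \cite{Fulton}.

(3) The sum is a Jucys--Murphy element and commutes with the permutations of $S$. On the component $\lambda$, its eigenvalues are contents (column index minus row index) of cells that can be added to $\lambda$ \cite{OV}. These lie in $[-\kappa,\kappa]$.

(4) Let $t=|S|$ and let $\alpha$ be the spectrum of $\rho$. The diagram obtained by measuring $\rho^{\otimes t}$ is distributed as the RSK shape of $t$ independent letters drawn from $\alpha$ \cite{OW}. Its first row is the length of the longest weakly increasing subsequence, and its first column is the length of the longest strictly decreasing one. A fixed subsequence of length $\kappa$ has either given property with probability at most the complete homogeneous symmetric polynomial $h_\kappa(\alpha)$. With $x=\kappa/2$ we have $x\alpha_i\le1/2$, so
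\[
h_\kappa(\alpha)\le x^{-\kappa}\prod_i(1-x\alpha_i)^{-1}\le x^{-\kappa}e^{2x}=(2e/\kappa)^\kappa.
\]
The probability that the diagram has more than $\kappa$ rows or columns is therefore at most $2\binom t\kappa(2e/\kappa)^\kappa\le2(2e^2t/\kappa^2)^\kappa\le e^{-\kappa}$.
\end{proof}

\end{document}
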